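# Worst-Case Closures of Soft Local Consistency

Claude

*Autonomous unpublished manuscript*

## Abstract

Soft arc consistency raises a lower bound by moving costs, one operation at a time, until it reaches a closure. Optimal soft arc consistency (OSAC) applies its operations simultaneously and obtains the best such bound by linear programming. We determine how far below this bound a closure can stop.

For every finite set of cost functions, hard constraints included, the largest gap per unit of weight is the value of an explicit linear program. It is therefore decidable whether all closures are optimal. The gap stays the same if operations on any fixed number of constraints may be applied simultaneously.

We then consider finite-valued submodular functions on a semilattice, assuming that unary costs can single out each value. OSAC solves these problems exactly. We show that all closures are optimal if and only if the semilattice is a chain. When it has no greatest element, as for bisubmodular functions, some closures on $n$ variables lie at least $n/4$ below the optimum and cannot be improved by any sequence of equivalence preserving transformations on up to $\gamma n$ variables each, for a constant $\gamma>0$.

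## 1 Introduction

A weighted constraint satisfaction problem (WCSP) asks for an assignment that minimizes a sum of local cost functions. Branch and bound solvers obtain their lower bounds by moving costs between these functions. Unlike classical propagation, this process has many fixpoints, called closures, and their bounds differ.

[Cooper *et al.*, 2007] showed that the best arc level bound can be computed by linear programming if rational operations are applied simultaneously. They argued that simultaneity is a source of strength distinct from higher level consistency, and suggested looking for limited versions of OSAC. The power of OSAC itself is now understood. In particular, it solves every finite-valued language that is not NP-hard [Thapper and Živný, 2016].

Much less is known about closures, although they are what virtual arc consistency [Cooper *et al.*, 2010] and convergent message passing [Werner, 2007] aim at. All closures are optimal for binary functions on Boolean domains [Kolmogorov and Wainwright, 2005] and for submodular functions on a chain [Werner, 2007; Cooper *et al.*, 2010]. Both classes are preserved by cost moves. Most other tractable classes are not, so their algebraic theory does not apply to their closures.

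In this paper we answer three questions.

1. *How bad can a closure be for a given finite language?* The worst gap is the value of a linear program that depends only on the language (Theorem 4.2).
2. *Does a bounded amount of simultaneity reduce this gap?* It never does (Theorem 4.2).
3. *Do closures suffice on tractable classes, possibly with the help of higher level consistency?* In a family that contains submodularity on any lattice, bisubmodularity and $k$-submodularity, they suffice only on chains (Theorem 5.2). For bisubmodular and $k$-submodular functions, even consistency of linear level can fail to improve them (Theorem 6.2).

These are worst-case results. The bad closures of Sections 5 and 6 are reachable from the original problem by ordinary operations, but we do not claim that a particular implementation reaches them.

## 2 Preliminaries

Let $D$ be a finite domain. A *cost function* is a map $f:D^r\to\mathbb Q\cup\{\infty\}$ whose set $\operatorname{dom}f$ of tuples of finite cost is nonempty. A *language* $\Gamma$ is a nonempty set of cost functions.

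A WCSP $P$ over $\Gamma$ has a finite set of variables and a finite family of constraints. A constraint $S$ has a function $f_S\in\Gamma$, a rational weight $w_S\ge0$ and a scope $(S_1,\dots,S_r)$. The cost of an assignment $t$ is $\sum_S w_Sf_S(t[S])$, with $0\cdot\infty=\infty$. We write $w(P)=\sum_Sw_S$. Constraints may be unary, may share a scope and may repeat a variable.

**Definition 2.1** *A* reformulation *of $P$ is given by rationals $\lambda_{S,l}(a)$ and $u_i$ such that the costs*
$$c_S(t)=w_Sf_S(t)-\sum_l\lambda_{S,l}(t_l),\qquad c_i(a)=\sum_{(S,l):\,S_l=i}\lambda_{S,l}(a)-u_i$$
*are all nonnegative. Its* bound *is $c_\varnothing=\sum_iu_i$.*

We identify reformulations that have the same costs, and allow negative bounds. The *initial* reformulation moves the minimum of each constraint to $c_\varnothing$. The operation Project changes one number $\lambda_{S,l}(a)$, in either direction. UnaryProject increases one number $u_i$. Both must keep all $c_S$ and $c_i$ nonnegative.

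**Definition 2.2** *A* consistent family *$\mu$ consists of functions $\mu_S:\operatorname{dom}f_S\to\mathbb Q$ and $\mu_i:D\to\mathbb Q$, each summing to 1, such that the $l$-th marginal of $\mu_S$ is $\mu_{S_l}$. Its* value *is $V(\mu)=\sum_Sw_S\langle f_S,\mu_S\rangle$. It is a* fractional solution *if it is nonnegative.*

For every reformulation and every consistent family,
$$V(\mu)=c_\varnothing+\sum_S\langle c_S,\mu_S\rangle+\sum_i\langle c_i,\mu_i\rangle.\tag{1}$$

The OSAC bound $lb(P)$ is the supremum of $c_\varnothing$ over all reformulations. By linear programming duality, it is the least value of a fractional solution, or $\infty$ if there is none. It is attained when finite. A reformulation is *optimal* if $c_\varnothing=lb(P)$.

## 3 Closures

**Definition 3.1** *A reformulation is a* closure *if no finite sequence of operations increases its bound. For $q\ge1$, it is a $q$-closure if this remains true when each step is a set of simultaneous operations involving at most $q$ constraints.*

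In a simultaneous step, only the result has to be nonnegative. Thus $q$-closures are the fixpoints of OSAC limited to $q$ constraints at a time.

A *pattern* consists of nonempty sets $A_i\subseteq D$ and $R_S\subseteq\operatorname{dom}f_S$ such that the $l$-th projection of $R_S$ is $A_{S_l}$. A reformulation *vanishes* on it if every $c_i$ is zero on $A_i$ and every $c_S$ is zero on $R_S$. The following lemma is the characterization of virtual arc consistency in [Cooper *et al.*, 2010].

**Lemma 3.2** *A reformulation is a closure if and only if it vanishes on some pattern.*

**Proof:** Suppose it vanishes on a pattern. UnaryProject is impossible. Changing $\lambda_{S,l}(a)$ creates a negative cost if $a\in A_{S_l}$, and does not affect the pattern otherwise. So the bound can never increase.

Conversely, apply the following rules with amounts small enough to keep positive costs positive. If $c_i(a)>0$, move some cost to the tuples that use $a$ for $i$. If all tuples of $S$ with $t_l=a$ have positive cost, move some cost to $c_{S_l}(a)$. When no further cost can be made positive, either the zero costs form a pattern, or some $c_i$ is positive everywhere and UnaryProject applies. ■

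The next lemma will show that our bad closures can be reached.

**Lemma 3.3** *Let $P$ be connected, and let $Q$ be a reformulation that is not a closure. Every reformulation $Q'$ with a larger bound can be reached from $Q$ by a finite sequence of operations.*

**Proof:** Call a reformulation *positive* if all its costs $c_S(t)$ and $c_i(a)$ are positive. If one function $c_i$ is positive everywhere, Project can spread constant amounts along a spanning tree and produce a positive reformulation.

Since $Q$ is not a closure, Project leads from $Q$ to this situation. Let $Q''$ be $Q'$ with its bound lowered to that of $Q$ and the difference added to one $c_i$. Project also leads from $Q''$ to a positive reformulation, and these operations are reversible.

By connectivity, two positive reformulations with the same bound differ by a combination of Project operations. Applied in sufficiently small portions, this combination keeps all costs positive. Hence $Q$ leads to $Q''$, and one UnaryProject gives $Q'$. ■

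## 4 Worst-case closures

The best reformulation is dual to a fractional solution. The worst closure is dual to the following object.

**Definition 4.1** *A* signed solution *for a pattern is a consistent family $\mu$ with $\mu_S\le0$ outside $R_S$ and $\mu_i\le0$ outside $A_i$.*

By (1), $V(\mu)\le c_\varnothing$ for every signed solution and every reformulation that vanishes on the pattern. More precisely, minimizing $c_\varnothing$ over these reformulations and maximizing $V(\mu)$ over signed solutions are dual linear programs.

For a finite language $\Gamma$, define the *universal problem* $U$ as follows. Its variables are the nonempty subsets $A$ of $D$. It has a constraint $S=(f,R)$ for each $f\in\Gamma$ and each nonempty $R\subseteq\operatorname{dom}f$. This constraint has function $f$, and its scope lists the projections of $R$. The sets $A$ and $R$ themselves form a pattern of $U$. Fractional and signed solutions do not depend on weights, so we leave the weights open.

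Let $\varepsilon(\Gamma)$ be the value of the linear program
$$\begin{array}{ll}\text{minimize}&\varepsilon\\ \text{subject to}& p\text{ is a fractional solution of }U,\\ &\mu\text{ is a signed solution for the pattern of }U,\\ &\langle f_S,\,p_S-\mu_S\rangle\le\varepsilon\ \text{ for every constraint }S\text{ of }U,\end{array}\tag{2}$$
with $\varepsilon(\Gamma)=\infty$ if the program is infeasible.

**Theorem 4.2** *Let $\Gamma$ be a finite language and let $q\ge1$.*

1. *If $\varepsilon(\Gamma)<\infty$, every closure of every WCSP $P$ over $\Gamma$ satisfies $lb(P)-c_\varnothing\le\varepsilon(\Gamma)\,w(P)$. Equality holds for some $q$-closure of some $P$ with $w(P)>0$.*
2. *If $\varepsilon(\Gamma)=\infty$, some $P$ over $\Gamma$ with $w(P)=0$ has a $q$-closure that is not optimal.*

**Proof:** *The upper bound.* Let $(p,\mu,\varepsilon)$ be feasible for (2), and take a pattern on which the closure vanishes. Map each variable $i$ of $P$ to the variable $A_i$ of $U$, and each constraint $S$ to $(f_S,R_S)$. This map respects scopes. Copying $p$ and $\mu$ along it gives a fractional solution $p'$ and a signed solution $\mu'$ of $P$. Therefore
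$$lb(P)\le V(p')\le V(\mu')+\varepsilon\,w(P)\le c_\varnothing+\varepsilon\,w(P).\tag{3}$$
A single constraint on distinct variables has a closure, so (3) also shows $\varepsilon(\Gamma)\ge0$.

*A worst closure of $U$.* Suppose (2) is feasible. Optimal dual multipliers of its last group of inequalities are rational weights $w_S\ge0$, with sum 1, for which
$$\varepsilon(\Gamma)=\min_pV(p)-\max_\mu V(\mu).$$
With these weights, the first term is $lb(U)$. By duality, the second is the bound of a reformulation that vanishes on the pattern of $U$.

Suppose (2) is infeasible, and take all weights zero. The zero reformulation vanishes on the pattern. If there is no fractional solution, this reformulation is not optimal, since $lb(U)=\infty$. Otherwise $lb(U)=0$ and there is no signed solution. The minimization of $c_\varnothing$ over reformulations that vanish on the pattern is then unbounded, so one of them has a negative bound.

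*From a closure to a $q$-closure.* Consider the bipartite multigraph of variables and constraints of $U$, with one edge per scope position. Every finite multigraph has a finite cover of girth greater than $2q$. Take such a cover, of degree $m$. It defines a WCSP $P$ with $w(P)=m\,w(U)$. Reformulations, patterns and fractional solutions lift from $U$ to $P$, and bounds and values are multiplied by $m$. In particular, $lb(P)=m\,lb(U)$.

Consider a step applied to the lifted reformulation. The at most $q$ constraints involved form a forest. Hence any pattern value, and any pattern tuple of one of these constraints, extends to a complete assignment that uses only pattern values and pattern tuples of these constraints. At this assignment, the sum of $c_\varnothing$, of all $c_i$ and of the involved $c_S$ equals $c_\varnothing$. The step preserves this sum and cannot lower the bound. So it preserves the bound and the zeros of the pattern. By induction, so does every sequence of steps. ■

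**Corollary 4.3** *For a finite language $\Gamma$, all closures are optimal if and only if $\varepsilon(\Gamma)=0$. This is decidable. When it holds, the finite values of $lb(P)$ for integer weights have bounded denominators.*

**Proof:** Only the last claim needs an argument. An optimal reformulation is a closure, so by (3) the solution $p'$ is optimal. Its entries are those of the fixed rational vector $p$. ■

**Corollary 4.4** *For a finite language $\Gamma$, it is decidable whether the bound of every closure equals the cost of an optimal assignment. This holds if and only if (2) has a solution with $\varepsilon=0$ in which $p$ is a convex combination of assignments of $U$.*

**Proof:** The condition is a finite linear system. If it holds, $p'$ is a convex combination of assignments, and by (3) one of them costs at most $c_\varnothing$.

Conversely, suppose all closures reach the optimum. Then $\varepsilon(\Gamma)=0$ and OSAC solves $\Gamma$. By [Kolmogorov *et al.*, 2015], for each $m\ge2$ there is a random symmetric operation $g:D^m\to D$ such that
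$$\mathbb E\,f(g(t^1,\dots,t^m))\le\frac1m\sum_jf(t^j)$$
for all $f\in\Gamma$ and all $t^j\in\operatorname{dom}f$. Take an optimal solution of (2), and let $m$ be a common denominator of $p$. Read each $p_A$ as a multiset of $m$ values and apply $g$. The resulting random assignment has expected cost at most $\langle f_S,p_S\rangle$ on each $f_S$, so it can replace $p$. ■

To see the criterion at work, let $D=\{0,1,\dots,k\}$ and let $d$ be the distance in the star with centre 0. Let $\Gamma$ consist of the functions $d(x,v)$ for $v\in D$ and $d(x,\rho y)$ for permutations $\rho$ of the leaves. This is the usual relaxation of multiway cut and unique label cover [Iwata *et al.*, 2016].

Identify 0 with $\emptyset$ and a leaf $v$ with $\{v\}$. Reading $d$ as the size of a symmetric difference extends each $f\in\Gamma$ to a submodular function $\bar f$ of sets of leaves. For $R=\{t^1,\dots,t^m\}$, let $T^j=t^1\cup\dots\cup t^j$. Let $\mu_{(f,R)}$ put mass $+1$ on each $t^j$, and mass $-1$ on $T^{j-1}\cap t^j$ for each $j\ge2$.

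The marginal at a position with projection $A$ has mass 1 on each leaf of $A$ and its remaining mass on 0. So $\mu$ is a signed solution. Submodularity gives $\langle f,\mu_{(f,R)}\rangle\ge\bar f(T^m)$. Replacing every set of two or more leaves by $\emptyset$ does not increase $\bar f$, and defines an assignment of $U$. By Corollary 4.4, every closure reaches the optimum.

## 5 Tractable classes

Let $D$ be a semilattice with meet $\wedge$ and least element $\bot$. Let $\sqcup$ be a random binary operation on $D$, with rational probabilities, that returns the least upper bound of its arguments whenever they have a common upper bound. On other pairs it is arbitrary. Operations act on tuples coordinatewise.

**Definition 5.1** *The class $\Phi$ consists of all finite-valued cost functions such that*
$$f(s)+f(t)\ge f(s\wedge t)+\mathbb E\,f(s\sqcup t)\quad\text{for all }s,t.\tag{4}$$
*It* has constants *if every value is the unique minimizer of some unary function in $\Phi$.*

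OSAC solves every WCSP over $\Phi$ exactly [Kolmogorov *et al.*, 2015]. Classes of this form with constants include:

- submodular functions on any finite lattice;
- $k$-submodular functions [Huber and Kolmogorov, 2012], where $D$ consists of $\bot$ and $k$ incomparable values, and $a\sqcup b=\bot$ for distinct such values (the case $k=2$ is bisubmodularity);
- skew bisubmodular functions [Huber *et al.*, 2014].

**Theorem 5.2** *Suppose that $\Phi$ has constants. All closures of all WCSP over $\Phi$ are optimal if and only if $D$ is a chain. Otherwise, a closure that is not optimal can be reached from the initial reformulation of some WCSP over $\Phi$.*

**Proof:** The case of a chain is known. Every $c_S$ is submodular and nonnegative, so its zeros are closed under maximum. Assigning to each variable the largest value of its pattern set therefore costs $c_\varnothing$.

If $D$ has no greatest element, the result follows from Theorem 6.2 below. In the remaining case, $D$ is a lattice, $\sqcup$ is its join, and there are two incomparable values $a$ and $b$.

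Give each value $x$ two partially defined bits. The first is 1 if $x\ge a$ and 0 if $x\le b$. The second is 1 if $x\ge b$ and 0 if $x\le a$. The set $A=\{a\wedge b,a,b,a\vee b\}$ realizes all four pairs of bits. Writing $[\cdot]$ for indicators, put
$$e(x,y)=1-[x\ge b,\ y\ge a]-[x\le a,\ y\le b].$$
Indicators of principal filters and ideals are supermodular, so $e\in\Phi$. This function is 0 if the second bit of $x$ and the first bit of $y$ are defined and equal, and it is 1 otherwise.

Let $T=e(x,y)+e(y,z)+e(z,x)$. Our problem has variables $x,y,z$, three copies of $T$, one copy of $T+2$, and the unary constraints $3[x\not\ge a]$ and $3[x\not\le b]$. The last two sum to at least 3, with equality on $A$. The optimum is therefore 5, attained at $x=y=z=a\wedge b$.

Let $\chi$ be the indicator of $\{a,b\}$. Move both unary constraints to $c_x$, and move a cost of 3 from there to $c_\varnothing$. Reformulate the ternary constraints as
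$$T+\chi(x)+\chi(y)-\chi(z),\ \text{ its two cyclic shifts, and }\ T+2-\chi(x)-\chi(y)-\chi(z).$$
The terms in $\chi$ cancel at each variable.

The four functions are nonnegative when $T\ge1$. When $T=0$, the bits of $x,y,z$ have the form $(\alpha_1,\alpha_2),(\alpha_2,\alpha_3),(\alpha_3,\alpha_1)$. Then $(\chi(x),\chi(y),\chi(z))$ is one of $000$, $110$, $101$ and $011$. Each of the four functions is 2 on one of these triples and 0 on the other three. Since complementing all bits preserves $\chi$, the zeros of each function in $A^3$ use every value of $A$ at every position.

We have obtained a closure with bound 3. The initial reformulation has bound 2. It is not a closure, because the two unary constraints have no common zero. Lemma 3.3 completes the proof. ■

On three values, every tractable finite-valued core language is submodular on a chain or skew bisubmodular [Huber *et al.*, 2014]. Theorem 5.2 settles each of these classes.

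## 6 Higher level consistencies

We now let transformations create new cost functions of large arity.

**Definition 6.1** *An* equivalence preserving transformation *(EPT) on a set $W$ of variables replaces $c_\varnothing$ and the cost functions with scope inside $W$. The new cost functions are arbitrary nonnegative functions with scope inside $W$. The sum must be preserved and $c_\varnothing$ must not decrease.*

**Theorem 6.2** *Suppose that $\Phi$ has constants and that $D$ has no greatest element. There are a finite language $\Gamma\subset\Phi$ and a constant $\gamma>0$ with the following property. For infinitely many $n$, some WCSP over $\Gamma$ with $n$ variables, unit weights and bounded degree has a reformulation such that:*

1. *it can be reached from the initial reformulation by Project and UnaryProject;*
2. *its bound is at least $n/4$ below the OSAC bound;*
3. *no sequence of EPTs, each on at most $\gamma n$ variables, increases its bound.*

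Fix two distinct maximal values $a$ and $b$, and let $A=\{\bot,a,b\}$. The proof rests on one cost function. A few of its arguments, the *selectors*, choose the unary costs of its many other arguments. Two different choices always disagree through $a$ and $b$, and these values have no common upper bound. As a result, a small cost on the selectors restores (4).

Let $h(v)$ be the length of a longest chain from $\bot$ to $v$, and let $H=\max h$. Put $\kappa(v)=4^H-4^{H-h(v)}$. This function is integer-valued and strictly increasing, with $\kappa(\bot)=0$. For incomparable $v,v'$ and any $z$,
$$\kappa(v)+\kappa(v')\ge\kappa(v\wedge v')+\kappa(z)+1.\tag{5}$$
Every unary function satisfies (4) with equality on comparable pairs. Hence $\kappa\in\Phi$, and every unary function enters $\Phi$ once a large multiple of $\kappa$ is added. The function $[v\ne\bot]$ is also in $\Phi$.

For $v\in\{a,b\}$, choose $\pi_v\in\Phi$ with unique minimizer $v$, normalized by $\pi_v(\bot)=0$ and $\pi_v(v)=-1$. Let $\sigma(v)=[v\ne\bot]+\eta\kappa(v)$. For a small enough rational $\eta>0$, the two functions $\varphi_v=\sigma(v)\pi_v$ satisfy $\varphi_v\ge-\sigma$, with equality at $v$.

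**Lemma 6.3** *There are integers $G,N\ge12$ and $K$, and a function $f\in\Phi$ of $(g,y)\in D^G\times D^N$, such that the function*
$$f'(g,y)=f(g,y)-K\sum_l\kappa(g_l)+\sum_i\sigma(y_i)$$
*has the following properties.*

1. *It is nonnegative, and it vanishes on a set $R\subseteq A^{G+N}$ whose projection on any three positions is $A^3$.*
2. *If $f'(g,y)<1$, then at most three entries of $g$ equal $\bot$ and at most three entries of $y$ differ from $\bot$.*

*Moreover, $f(\bot,\dots,\bot)=1$, and the unary function $\theta=N\sigma-GK\kappa-\pi_a-\pi_b$ belongs to $\Phi$.*

**Proof:** Choose an integer $M\ge\max\varphi_v-\min\varphi_v$ for both $v\in\{a,b\}$, and put $\varphi_\bot=M\kappa$. Then $\varphi_\bot\ge\varphi_a,\varphi_b$. Choose an integer $B\ge1+3\max(\varphi_\bot-\varphi_v)$ for both $v$, and let $K=2B$. Let $N=\lceil(K+1)/\eta\rceil G$. Then
$$\theta=N[\,\cdot\ne\bot]+(N\eta-GK)\kappa-\pi_a-\pi_b$$
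with $N\eta-GK\ge G$, so $\theta\in\Phi$ for large $G$.

*The relation.* Let $J$ be the set of all assignments of values of $A$ to three of the $G+N$ positions. Its size is $O(G^3)$. A greedy choice gives at least $2^G/(G+1)^6$ words of $\{a,b\}^G$ at pairwise Hamming distance at least 7. For large $G$, we can therefore give each $j\in J$ its own word.

Append $N$ copies of $\bot$ to this word, and overwrite three positions as $j$ prescribes. Call the result $(g^j,y^j)$, and let $R$ be the set of these tuples. Its projections on three positions are all equal to $A^3$.

*The function.* Say that $j$ is *active* at $g$ if $g\ge g^j$. For $j\ne j'$, some position holds $a$ in one of $g^j,g^{j'}$ and $b$ in the other. So at most one index is active at any $g$. Define
$$f(g,y)=K\sum_l\kappa(g_l)+\begin{cases}\sum_i\varphi_{y^j_i}(y_i)&\text{if }j\text{ is active at }g,\\[2pt]1+\sum_i\varphi_\bot(y_i)&\text{if no index is active.}\end{cases}$$
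The first expression is smaller than the second by an amount between 1 and $B$.

*Membership in $\Phi$.* We check (4) for $(g,y)$ and $(g',y')$. Suppose first that some $g_l$ and $g'_l$ are incomparable. If we used the second expression everywhere, (5) would give (4) with a surplus of at least $K$. Using the true values lowers the left side by at most $2B=K$ and does not raise the right side.

Otherwise $g\wedge g'$ and $g\sqcup g'$ are the coordinatewise minimum and maximum, and the terms $K\kappa$ cancel. There are three cases.

- No index is active at $g$ or $g'$. Then (4) follows from $\varphi_\bot\in\Phi$, since activity at $g\sqcup g'$ only lowers the right side.
- Indices are active at both $g$ and $g'$. Both are active at $g\sqcup g'$, so they coincide, and this index is also active at $g\wedge g'$. Then (4) follows from $\varphi_\bot,\varphi_a,\varphi_b\in\Phi$.
- An index is active at $g$, say, and none at $g'$. It is then active at $g\sqcup g'$, and none is active at $g\wedge g'$. It suffices to show, for $v\in\{a,b\}$ and $z,z'\in D$, that
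$$\varphi_v(z)+M\kappa(z')\ge M\kappa(z\wedge z')+\mathbb E\,\varphi_v(z\sqcup z').$$
This is an equality if $z'\le z$. Otherwise $\kappa(z')-\kappa(z\wedge z')\ge1$, and it holds by the choice of $M$.

*The two properties.* If no index is active, then $f'\ge1$. If $j$ is active, then
$$f'(g,y)=\sum_i(\varphi_{y^j_i}+\sigma)(y_i).$$
Each term is nonnegative and vanishes at $y_i=y^j_i$. A term with $y^j_i=\bot\ne y_i$ is at least 1. Finally, $g^j$ has at most three entries equal to $\bot$, and $y^j$ has at most three entries different from $\bot$. ■

**Proof of Theorem 6.2:** Let $\Gamma=\{f,\theta,\pi_a,\pi_b\}$, $r=G+N$ and $n=rm$. The variables are the pairs in $\mathbb Z_r\times\{1,\dots,m\}$, and each carries the unary constraints $\theta$, $\pi_a$ and $\pi_b$.

For each pair $(s,j)$, there is also a *main* constraint with function $f$. Its $l$-th variable is $(s+l,\rho_{s,l}(j))$, where the $\rho_{s,l}$ are permutations of $\{1,\dots,m\}$. Thus every variable occurs exactly once in each position of $f$.

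For a constant $\beta>0$ and all large $m$, the permutations can be chosen so that
$$\text{any }c\le\beta m\text{ main constraints contain at least }(r-\tfrac32)c\text{ variables.}\tag{6}$$
Indeed, choose them independently at random and reveal the variables of $c\le m/2$ given constraints one at a time. Each repeats an earlier variable with conditional probability at most $2c/m$. So (6) fails for size $c$ with probability at most
$$\binom{rm}{c}2^{rc}(2c/m)^{3c/2}\le\big(C\sqrt{c/m}\big)^c,$$
where $C$ depends only on $r$. These terms sum to less than 1 when $\beta$ is small.

*Reachability.* Reformulate each main constraint as $f'$, and move all unary constraints to the $c_i$. Each variable receives
$$GK\kappa-N\sigma+\theta+\pi_a+\pi_b=0.$$
This is a reformulation with bound 0 and all $c_i=0$.

Every connected component has as many main constraints as variables. Since $\min f\le1$ and $\min\theta\le0$, its initial bound is at most $-1$ per variable. Its initial reformulation is not a closure, because $\pi_a$ and $\pi_b$ have different minimizers. Lemma 3.3, applied to each component, gives item 1.

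*The gap.* Take any assignment. Let $\alpha$ be the fraction of variables equal to $\bot$, and let $\nu$ be the fraction of main constraints with $f'\ge1$. Counting occurrences in the first $G$ positions and in the last $N$ positions, Lemma 6.3 gives
$$\alpha G\le3+\nu G,\qquad(1-\alpha)N\le3+\nu N.$$
Hence $2\nu\ge1-3/G-3/N\ge1/2$. Every assignment therefore costs at least $n/4$. Since OSAC is exact on $\Phi$, item 2 follows.

*Local assignments.* Let $k=\lfloor\beta m/4\rfloor$, with $m$ large enough that $k\ge r$. Let $W$ be a set of at most $k$ variables. Call a set $E$ of at most $\beta m$ main constraints *tied to $W$* if each of them has at least four variables that lie in $W$ or in another constraint of $E$.

Such a set contains at most $(r-2)|E|+|W|$ variables, because the shared variables outside $W$ occur at least twice. By (6), $|E|\le2|W|$. The union of two sets tied to $W$ thus has size at most $4k\le\beta m$, and is again tied to $W$. So there is a largest such set, $E(W)$. It grows with $W$, it contains every main constraint with scope inside $W$, and $E(\emptyset)=\emptyset$.

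Consider the assignments with values in $A$ that put every constraint of $E(W)$ in $R$. Let $\mathcal H_W$ be the set of their restrictions to $W$. We claim that, for $W\subseteq W'$ with $|W'|\le k$,
$$\mathcal H_W\text{ is exactly the projection of }\mathcal H_{W'}\text{ on }W.\tag{7}$$
The projection is contained in $\mathcal H_W$ because $E(W)\subseteq E(W')$.

For the converse, no set $E$ with $E(W)\subsetneq E\subseteq E(W')$ is tied to $W$. So it contains a constraint with at most three variables in $W$ or in the rest of $E$. This constraint is not in $E(W)$. Remove such constraints from $E(W')$ until only $E(W)$ remains, and then restore them in reverse order. Since the projections of $R$ on three positions are full, each restored constraint can be put in $R$ by changing only variables outside $W$ and outside the constraints already present. This proves (7). In particular, every $\mathcal H_W$ is nonempty.

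*The invariant.* In our reformulation, every cost function with nonempty scope $W$ vanishes on $\mathcal H_W$. Suppose this holds before an EPT on $W'$, with $|W'|\le k$. By (7), the replaced functions and the bound sum to 0 on $\mathcal H_{W'}$. The new functions and the new bound are nonnegative, so they all vanish there. By (7) again, each new function with scope $W$ vanishes on $\mathcal H_W$. The bound therefore stays at 0, and item 3 holds with $\gamma=\beta/(5r)$ for large $m$. ■

## 7 Related works

The linear program behind OSAC goes back to Schlesinger; see [Werner, 2007]. The languages that it solves were characterized in [Kolmogorov *et al.*, 2015]. Corollary 4.4 gives the corresponding characterization for closures, and Theorem 4.2 also covers languages on which OSAC is inexact. Our universal problem is modelled on the power structure used for classical arc consistency [Feder and Vardi, 1998; Dalmau and Pearson, 1999]. Its combination with linear programming duality follows the method of [Kolmogorov *et al.*, 2015].

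Individual closures that are not optimal have long been known [Werner, 2007; Cooper *et al.*, 2007]. [Průša and Werner, 2015] showed that the relaxation behind OSAC is, in general, as hard as arbitrary linear programming. These results do not say what happens on the tractable classes of Section 5. [Dlask *et al.*, 2023] strengthen virtual arc consistency by giving up equivalence, and their transformations are not covered by Theorem 6.2.

Our constructions use some standard ingredients. The four functions in the proof of Theorem 5.2 are built from the triangle inequalities of the cut polytope [Barahona and Mahjoub, 1986]. The derivation of (7) from expansion is the usual closure argument for random constraints, as in [Benabbas *et al.*, 2012]. The new step is Lemma 6.3, which places such constraints among the zeros of a reformulated tractable problem.

## 8 Conclusion

For a finite language, the cost of stopping at an arbitrary closure can be computed exactly, and no fixed amount of simultaneity reduces it in the worst case. This cost is already positive for some bisubmodular languages on three values. There, one application of OSAC reaches the optimum from closures that no sequence of transformations on a small constant fraction of the variables can improve. Classical CSP behave differently: every language solved by the same linear program is also solved by local consistency [Barto and Kozik, 2014].

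Two questions remain open. Our general criterion is a linear program of exponential size, and we have no structural description of all the languages that satisfy it. We also do not know whether Theorem 6.2 extends to lattices.

## References

[Barahona and Mahjoub, 1986] F. Barahona and A. R. Mahjoub. On the cut polytope. *Mathematical Programming*, 36, 1986.

[Barto and Kozik, 2014] L. Barto and M. Kozik. Constraint satisfaction problems solvable by local consistency methods. *Journal of the ACM*, 61(1), 2014.

[Benabbas *et al.*, 2012] S. Benabbas, K. Georgiou, A. Magen, and M. Tulsiani. SDP gaps from pairwise independence. *Theory of Computing*, 8, 2012.

[Cooper *et al.*, 2007] M. C. Cooper, S. de Givry, and T. Schiex. Optimal soft arc consistency. In *Proc. of IJCAI*, 2007.

[Cooper *et al.*, 2010] M. C. Cooper, S. de Givry, M. Sanchez, T. Schiex, M. Zytnicki, and T. Werner. Soft arc consistency revisited. *Artificial Intelligence*, 174, 2010.

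[Dalmau and Pearson, 1999] V. Dalmau and J. Pearson. Closure functions and width 1 problems. In *Proc. of CP*, 1999.

[Dlask *et al.*, 2023] T. Dlask, T. Werner, and S. de Givry. Super-reparametrizations of weighted CSPs: properties and optimization perspective. *Constraints*, 28(2), 2023.

[Feder and Vardi, 1998] T. Feder and M. Y. Vardi. The computational structure of monotone monadic SNP and constraint satisfaction. *SIAM Journal on Computing*, 28(1), 1998.

[Huber and Kolmogorov, 2012] A. Huber and V. Kolmogorov. Towards minimizing k-submodular functions. In *Proc. of ISCO*, 2012.

[Huber *et al.*, 2014] A. Huber, A. Krokhin, and R. Powell. Skew bisubmodularity and valued CSPs. *SIAM Journal on Computing*, 43(3), 2014.

[Iwata *et al.*, 2016] Y. Iwata, M. Wahlström, and Y. Yoshida. Half-integrality, LP-branching, and FPT algorithms. *SIAM Journal on Computing*, 45(4), 2016.

[Kolmogorov and Wainwright, 2005] V. Kolmogorov and M. Wainwright. On the optimality of tree-reweighted max-product message-passing. In *Proc. of UAI*, 2005.

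[Kolmogorov *et al.*, 2015] V. Kolmogorov, J. Thapper, and S. Živný. The power of linear programming for general-valued CSPs. *SIAM Journal on Computing*, 44(1), 2015.

[Průša and Werner, 2015] D. Průša and T. Werner. Universality of the local marginal polytope. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 37(4), 2015.

[Thapper and Živný, 2016] J. Thapper and S. Živný. The complexity of finite-valued CSPs. *Journal of the ACM*, 63(4), 2016.

[Werner, 2007] T. Werner. A linear programming approach to max-sum problem: a review. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 29(7), 2007.
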